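\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\PMA}{PM$^{2}$A}

\begin{document}
\begin{frontmatter}

\title{The Optimal Approximation Ratio for Profit Maximization with Multiple Adoptions in Online Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A company that advertises several products in one social network must decide how to divide its budget and whom to seed. For this \emph{Profit Maximization with Multiple Adoptions} (\PMA) problem, Chen et al.\ gave a $(1-1/e-\varepsilon)$-approximation. Their ratio is regarded as optimal because the case of one product is influence maximization.

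In this paper, we show that several products often make the problem easier to approximate, and we determine by exactly how much. For every fixed catalog of costs and profits, we give an explicit number $\alpha$ such that a randomized polynomial-time algorithm achieves ratio $\alpha$ on all networks and budgets, while every larger constant ratio is NP-hard. We have $\alpha\ge 1-1/e$, and the inequality is strict exactly when some product's profit-to-cost ratio lies strictly between the best ratio and $1/e$ times the best. The supremum of $\alpha$ over all catalogs is $e^{-1/e}\approx0.692$. We also give an algorithm that takes the catalog as input and runs in $\widetilde O((m+n)/\varepsilon^{3}+q/\varepsilon^{2})$ expected time for $n$ nodes, $m$ edges and $q$ products. With high probability its ratio is at least $1-1/e-\varepsilon$, and it is at least $\alpha-2\varepsilon$ if no seed costs more than an $\varepsilon$ fraction of the budget.
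\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}

A product given to a few users of a social network can reach many others through their contacts. The \emph{Influence Maximization} (IM) problem of Kempe et al.\ \cite{Kempe} asks for the $k$ seeds with the largest expected reach. Under the \emph{Independent Cascade} (IC) model, greedy selection achieves ratio $1-1/e-\varepsilon$, and Reverse Influence Sampling (RIS) \cite{Borgs,Tang} makes it efficient. Every constant ratio above $1-1/e$ is NP-hard \cite{Feige}.

In the \emph{Profit Maximization with Multiple Adoptions} (\PMA) problem \cite{HZhang}, $q$ products share a budget $B$. Product $i$ costs $c_i$ per seed and earns $p_i$ per adoption. We call the list of pairs $(c_i,p_i)$ the \emph{catalog}. Chen et al.\ \cite{Chen} proved that their \emph{RMG} algorithm finds a $(1-1/e-\varepsilon)$-approximate solution with high probability, in expected time
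\[
O\bigl(k^{*}(k^{*}+l+1)(m+n)n^{4}q^{8}p_{\max}\log(nq)/(p_{\min}\varepsilon^{2})\bigr),
\]
where $k^*=\lfloor B/c_{\min}\rfloor$ and $l$ controls the failure probability. They observed that this ratio is the best possible in general, since the case $q=1$ is IM.

That observation leaves open what a company with a given catalog can achieve. On the hard instances of IM, the last greedy seed brings only about $1/e$ times as much as the first, so its price may be better spent on another product. In this paper, we show that this advantage survives on every network, and we compute its exact size.

\medskip
Our contributions are the following. The number $\alpha$ depends only on the catalog and is given in Definition~\ref{def:alpha}.
\begin{itemize}
\item For every fixed catalog, ratio $\alpha$ is achievable in randomized polynomial time, with no $\varepsilon$ loss and no condition on the network or the budget (Theorem~\ref{thm:exact}). Ratio $\alpha+\varepsilon$ is NP-hard (Theorem~\ref{thm:hard}).
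\item When the catalog is part of the input, we obtain ratio
\[
\max\{1-1/e,\ (1-c_{\max}/B)\,\alpha\}-\varepsilon
\]
in $\widetilde O((m+n)/\varepsilon^{3}+q/\varepsilon^{2})$ expected time (Theorem~\ref{thm:fast}). This contains the guarantee of \cite{Chen}. The time is additive in $q$, and it depends neither on $k^*$ nor on $p_{\max}/p_{\min}$.
\item We prove that $1-1/e\le\alpha<e^{-1/e}$, characterize the catalogs with $\alpha=1-1/e\approx0.632$, and construct catalogs with $\alpha$ arbitrarily close to $e^{-1/e}\approx0.692$ (Theorem~\ref{thm:range}).
\end{itemize}

\noindent\textbf{Related works.}
H.~Zhang et al.\ \cite{HZhang} introduced \PMA{} under a threshold model and obtained ratio $\frac12(1-1/e^2)$. Their \emph{PMIS} algorithm divides the budget by solving a multiple-choice knapsack problem, a step that we also use. The algorithm of \cite{Chen} combines RIS with the partial enumeration of Sviridenko \cite{Sviridenko}. Ene and Nguyen \cite{Ene} achieve $1-1/e-\varepsilon$ for submodular maximization under a knapsack constraint with nearly linearly many value queries. None of these guarantees exceeds $1-1/e$.

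For one product, Seddighin \cite{Seddighin} and Z.~Zhang \cite{ZZhang} recently obtained ratio $1-1/e-\varepsilon$ in nearly linear time for every seed budget. Our sampling routine and its cost bound are taken from \cite{ZZhang}, which builds on the stopped searches of Guo et al.\ \cite{Guo}. For $q=1$, the time bound of \cite{ZZhang} is better than ours by a logarithmic factor. Calling these algorithms as black boxes for each seed set size would, however, certify only $1-1/e-\varepsilon$ for \PMA.

The work closest to our analysis is that of Rubinstein and Zhao \cite{RZ}. They draw a cardinality budget from a given distribution, prove that greedy has the optimal expected ratio, and describe this ratio by a non-convex program. It can exceed $1-1/e$. We borrow their recursive lower bound on the greedy values, which is (\ref{eq:psi}) below. In \PMA{} the cardinalities are chosen rather than drawn, and the algorithm and the optimum may choose them differently. Our analysis rests on this freedom. Our hardness result uses the extension of Feige's theorem stated and proved by Ezra et al.\ \cite{Ezra}.

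\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:form} defines the problem and the ratio $\alpha$, and states the hardness result. Section~\ref{sec:key} explains why greedy seed sets can reach $\alpha$. Section~\ref{sec:alg} gives the algorithms, Section~\ref{sec:eval} evaluates $\alpha$, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

\section{Problem Formulation}\label{sec:form}

The network is a digraph $G=(V,E)$ with $n\ge2$ nodes, $m$ edges and a propagation probability on each edge. We write $[q]=\{1,\dots,q\}$, $x_+=\max\{x,0\}$ and $\ln_+x=\ln\max\{x,1\}$. Arithmetic operations, logarithms, rounding, biased coin tosses and uniform random choices take unit time.

\subsection{Diffusion Model}

We use the live-edge form of the IC model \cite{Kempe}. Each edge is independently \emph{live} with its propagation probability, and a seed set $S$ activates the nodes reachable from it along live edges. The expected number of activated nodes is denoted by $\sigma(S)$. The function $\sigma$ is nondecreasing and submodular, with $\sigma(\emptyset)=0$ and $|S|\le\sigma(S)\le n$.

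\subsection{Problem Definition}

As in \cite{Chen}, the products spread independently and use the same propagation probabilities.

\begin{definition}[\PMA]
Given $G$, a catalog $(c_i,p_i)_{i\in[q]}$ of positive rationals and a budget $B>0$, find $S_1,\dots,S_q\subseteq V$ with $\sum_ic_i|S_i|\le B$ that maximize the profit $\sum_ip_i\sigma(S_i)$. The maximum is denoted by $\OPT$.
\end{definition}

Let $r_i=p_i/c_i$. In the analysis, the products are numbered so that $r_1\ge\dots\ge r_q$. For $I\subseteq[q]$, let $c(I)=\sum_{i\in I}c_i$ and $p(I)=\sum_{i\in I}p_i$.

\begin{definition}[Ratio of a catalog]\label{def:alpha}
For $b\ge0$, let
\[
W(b)=\max\Bigl\{\sum_{i=1}^qp_i(1-e^{-x_i}):\ x\ge0,\ \sum_{i=1}^qc_ix_i\le b\Bigr\}.
\]
The ratio of the catalog is
\[
\alpha=\min_{\emptyset\ne I\subseteq[q]}\frac{W(c(I))}{p(I)}.
\]
\end{definition}

The function $W$ is concave, and $W(0)=0$. For $\lambda>0$, the only maximizer of $p_i(1-e^{-x})-\lambda c_ix$ over $x\ge0$ is $\ln_+(r_i/\lambda)$. Hence, for $b>0$, the only maximizer in $W(b)$ is
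\begin{equation}\label{eq:water}
x_i=\ln_+(r_i/\lambda),\qquad\text{where $\lambda$ solves }\sum_ic_i\ln_+(r_i/\lambda)=b.
\end{equation}
Taking for $x$ the indicator vector of $I$ shows that $\alpha\ge1-1/e$. Taking $I=[q]$ shows that $\alpha<1$.

\begin{theorem}\label{thm:hard}
For every fixed catalog and every $\varepsilon>0$, it is NP-hard to approximate \PMA{} with that catalog within $\alpha+\varepsilon$. No randomized polynomial-time algorithm achieves this ratio with probability $2/3$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\section{Key Ideas for Solving the \PMA{} Problem}\label{sec:key}

In this section, we reduce \PMA{} to dividing the budget along one concave curve. The statements hold with any nondecreasing submodular function in place of $\sigma$, provided that it vanishes on $\emptyset$ and is not identically zero.

\subsection{Reformulation of the Problem}

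Let $g(k)=\max_{|S|\le k}\sigma(S)$ for $0\le k\le n$. The products interact only through the budget, so
\begin{equation}\label{eq:opt}
\OPT=\max\Bigl\{\sum_ip_i\,g(k_i):\ k_i\in\{0,\dots,n\},\ \sum_ic_ik_i\le B\Bigr\}.
\end{equation}

The \emph{greedy algorithm} starts from $\emptyset$ and repeatedly adds a new node of largest marginal gain. Each of its steps competes with the optimal sets of all sizes at once. Following \cite{RZ}, we record this in a recursion, which we interpolate linearly. Let $\Psi(0)=0$ and
\begin{equation}\label{eq:psi}
\Psi(t+s)=\Psi(t)+s\cdot\max_{k\in[n]}\frac{g(k)-\Psi(t)}{k}\qquad(t=0,1,2,\dots,\quad 0\le s\le1).
\end{equation}

\begin{lemma}\label{lem:greedy}
The function $\Psi$ is nondecreasing, concave and at most $g(n)$. Let $f$ be a nonnegative, nondecreasing, submodular set function on $V$ with $\max_{|S|\le k}f(S)\ge g(k)$ for all $k\in[n]$. Then, for $0\le t\le n$, the set $T_t$ of the first $t$ greedy picks for $f$ satisfies $f(T_t)\ge\Psi(t)$.
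\end{lemma}

We next split $g$ into layers. Fix $K\in[n]$, let $\bar g$ be the least concave majorant of $g$ on $\{0,\dots,K\}$, and put $a_t=\bar g(t)-\bar g(t-1)$. Then $a_1\ge\dots\ge a_K\ge0$, $a_1>0$ and $\sum_ta_t=g(K)$. For $z\ge0$, define
\[
\Gamma_K(z)=\max\Bigl\{\sum_{t=1}^Ka_t(1-e^{-x_t}):\ x\ge0,\ \sum_{t=1}^Kx_t\le z\Bigr\}.
\]
The next lemma says that greedy does at least as well as if it could divide its seeds freely among the layers.

\begin{lemma}\label{lem:layers}
\emph{(a)} The function $\Gamma_K$ is continuous and increases strictly from $0$ to the limit $g(K)$. For each $z\ge0$, there are $k\in[K]$ and $\tau>0$ such that $\Gamma_K(z)=g(k)-k\tau$ and
\[
\Gamma_K(z+s)\le\Gamma_K(z)+\tau K(1-e^{-s/K})\le\Gamma_K(z)+\tau s\qquad\text{for all }s\ge0.
\]
\emph{(b)} We have $\Psi(z)\ge\Gamma_K(z)$ for all real $z\ge0$. In particular, $\Psi(K)\ge(1-1/e)g(K)$.
\end{lemma}

An optimal solution $(k_i)$ of (\ref{eq:opt}) buys layer $t$ for the products in $I_t=\{i:k_i\ge t\}$. It pays $c(I_t)$ for this layer, and its total profit is at most $\sum_ta_tp(I_t)$. Spreading the same payment over all products earns $a_tW(c(I_t))\ge\alpha a_tp(I_t)$. By Lemma~\ref{lem:layers}, these exchanges can be made in all layers simultaneously. After rounding, we obtain the following result.

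\begin{proposition}\label{prop:key}
There are integers $\ell_1,\dots,\ell_q\ge0$ with $\sum_ic_i\ell_i\le B$ and
\[
\sum_ip_i\Psi(\ell_i)\ge\max\{1-1/e,\ (1-c_{\max}/B)\,\alpha\}\cdot\OPT.
\]
\end{proposition}

\subsection{Framework for Solving the Problem}

Proposition~\ref{prop:key} suggests two steps, neither of which needs to know $g$, $\Psi$ or $\alpha$.
\begin{itemize}
\item \textbf{Build a seed menu.} For every size $\ell$, find a set $A_\ell$ of at most $\ell$ nodes and a lower bound $y_\ell$ on its spread that is nearly as large as $\Psi(\ell)$. One menu serves all products.
\item \textbf{Allocate the budget.} Choose affordable sizes $\ell_i$ that nearly maximize $\sum_ip_iy_{\ell_i}$, and seed product $i$ at $A_{\ell_i}$. This step does not look at the network.
\end{itemize}

\section{Algorithm and Its Analysis}\label{sec:alg}

Throughout this section, $0<\eta\le1/18$ is an accuracy parameter and $0<\delta<1$ is the failure probability.

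\subsection{Estimation of $\sigma(S)$}

A random \emph{reverse reachable} (RR) set $R$ consists of the nodes that reach a uniformly random root in a random live-edge graph. It satisfies $\Pr[R\cap S\ne\emptyset]=\sigma(S)/n$ \cite{Borgs}.

Given $Z\subseteq V$, a \emph{$Z$-stopped search} explores $R$ by reverse breadth-first search, tossing the coin of each edge when it scans that edge. If it dequeues a node of $Z$, it reports a \emph{hit} and stops without scanning the incoming edges of that node. Otherwise it returns all of $R$. From $\theta$ independent searches with the same $Z$, we can evaluate
\begin{equation}\label{eq:fhat}
\hat f(S)=\frac n\theta\,\bigl|\{j\in[\theta]:R_j\cap(S\cup Z)\ne\emptyset\}\bigr|.
\end{equation}
This function is nonnegative, nondecreasing and submodular. Given $Z$, its mean is $\sigma(S\cup Z)$.

Let $w(v)$ be one plus the in-degree of $v$, and let $\pi(v)=w(v)/(m+n)$. The following bound comes from Z.~Zhang \cite[Section 4.1]{ZZhang}. We include its short proof for completeness.

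\begin{lemma}\label{lem:cost}
Let $k\in[n]$, and let $Z$ consist of $\lfloor\eta k\rfloor$ independent draws from $\pi$. A $Z$-stopped search takes $O\bigl((m+n)g(k)/(\eta kn)\bigr)$ time in expectation over $Z$ and $R$.
\end{lemma}

\subsection{Greedy Algorithm for All Seed Set Sizes}

Algorithm~\ref{alg:menu} handles the sizes in $[k,2k)$ in one round, for each power of two $k\le n$. The sample size of a round requires a constant-factor lower bound $u$ on $g(k)$. We process the rounds from large $k$ to small $k$, so that each round supplies this bound for the next.

\begin{algorithm}[ht]
\caption{Seed Menu}\label{alg:menu}
\textbf{Input:} Graph $G$ and parameters $\eta,\delta$.\\
\textbf{Output:} Sets $A_0,\dots,A_n$ and values $y_0,\dots,y_n$.
\begin{algorithmic}[1]
\State $k\gets2^{\lfloor\log_2n\rfloor}$, $u\gets k$;
\While{$k\ge1$}
\State Let $Z$ consist of $d=\lfloor\eta k\rfloor$ fresh independent draws from $\pi$;
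\State $\theta\gets\bigl\lceil3n\bigl(3k\ln(n+1)+\ln(2n^2/\delta)\bigr)/(\eta^2u)\bigr\rceil$;
\State Run $\theta$ fresh $Z$-stopped searches and define $\hat f$ by (\ref{eq:fhat});
\State Run the greedy algorithm on $\hat f$, and let $T_t$ be its first $t$ picks;
\For{$\ell$ from $k$ to $\min\{2k-1,n\}$}
\State $A_\ell\gets Z\cup T_{\ell-d}$, \ $y_\ell\gets\max\{1,(1-5\eta)\hat f(T_{\ell-d})\}$;
\EndFor
\State $u\gets y_k/2$, then $k\gets k/2$;
\EndWhile
\State $(A_0,y_0)\gets(\emptyset,0)$, \ $(A_n,y_n)\gets(V,n)$;
\State \Return $(A_\ell,y_\ell)_{0\le\ell\le n}$.
\end{algorithmic}
\end{algorithm}

The sets of one round are stored as prefixes of a single list of length $O(k)$, so the menu occupies $O(n)$ space. In every execution, $|A_\ell|\le\ell$ and $1\le y_\ell\le n$ for all $\ell\in[n]$.

\begin{lemma}\label{lem:menu}
Algorithm~\ref{alg:menu} runs in $O\bigl((m+n)\eta^{-3}(\log^2n+\log(1/\delta))\bigr)$ expected time. With probability at least $1-\delta$,
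\begin{equation}\label{eq:menu}
(1-9\eta)\Psi(\ell)\le y_\ell\le\sigma(A_\ell)\qquad\text{for all }0\le\ell\le n.
\end{equation}
\end{lemma}

\subsection{Allocation of the Budget}

Choosing the sizes is a multiple-choice knapsack problem. We solve it by the standard method of merging rounded lists along a binary tree (see, e.g., \cite{Chan}).

\begin{lemma}\label{lem:alloc}
Given $y_0=0$ and $y_1,\dots,y_n\in[1,n]$, the problem
\begin{equation}\label{eq:mck}
\max\Bigl\{\sum_ip_iy_{\ell_i}:\ \ell_i\in\{0,\dots,n\},\ \sum_ic_i\ell_i\le B\Bigr\}
\end{equation}
has a deterministic $(1-2\eta)$-approximation that runs in $O\bigl(n+q\eta^{-2}\log^4(qn/\eta)\bigr)$ time.
\end{lemma}

\subsection{Putting It All Together}

The \emph{Shared Greedy} algorithm sets $\eta=\varepsilon/18$, runs Algorithm~\ref{alg:menu}, solves (\ref{eq:mck}) by Lemma~\ref{lem:alloc}, and takes $S_i=A_{\ell_i}$. Its output is the menu together with the sizes $\ell_i$. Listing the $q$ sets separately, if desired, takes $O(\sum_i\ell_i)$ further time.

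\begin{theorem}\label{thm:fast}
For every instance of \PMA{} and all $\varepsilon,\delta\in(0,1)$, Shared Greedy returns a feasible solution in expected time
\[
O\Bigl(\frac{m+n}{\varepsilon^3}\Bigl(\log^2n+\log\frac1\delta\Bigr)+\frac q{\varepsilon^2}\log^4\frac{qn}\varepsilon\Bigr).
\]
With probability at least $1-\delta$, its profit is at least
\[
\bigl(\max\{1-1/e,\ (1-c_{\max}/B)\,\alpha\}-\varepsilon\bigr)\cdot\OPT.
\]
\end{theorem}

\subsection{Refined Algorithm for a Fixed Catalog}

For a fixed catalog, both $c_{\max}/B$ and $\varepsilon$ can be removed at the price of a larger polynomial running time. Define the constants
\begin{gather*}
D=\lceil c([q])/c_{\min}\rceil,\qquad L=4D(D+2),\qquad K_0=2D(2L+D+1),\\
\kappa=\min\Bigl\{1-\alpha,\ \frac{p_1e^{-D}}{2p([q])}\Bigr\}.
\end{gather*}
A \emph{block step} adds a set of at most $L$ nodes with the largest joint gain. Block steps reach the value promised by Lemma~\ref{lem:layers} with a few seeds to spare. Algorithm~\ref{alg:block} uses the spare seeds to pay for both rounding and sampling errors.

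\begin{algorithm}[ht]
\caption{Block Greedy}\label{alg:block}
\textbf{Input:} Graph $G$, budget $B$ and parameter $\delta$.\\
\textbf{Output:} Seed sets $S_1,\dots,S_q$.
\begin{algorithmic}[1]
\State $\xi\gets\kappa/(2n)$, \ $\theta\gets\lceil3n\xi^{-2}(n+\ln(2/\delta))\rceil$;
\State Define $\hat f$ by (\ref{eq:fhat}) with $Z=\emptyset$, and use it for all comparisons below;
\For{$\ell$ from $0$ to $n$}
\State Take as a candidate the first $\ell$ greedy picks;
\State Take as a candidate the result of $\lfloor\ell/L\rfloor$ block steps from $\emptyset$, followed by $\ell\bmod L$ greedy steps;
\State If $\ell\le K_0$, take every set of $\ell$ nodes as a candidate;
\State Let $A_\ell$ be the best candidate for this $\ell$;
\EndFor
\State Maximize $\sum_ip_i\hat f(A_{\ell_i})$ subject to $\sum_ic_i\ell_i\le B$ by trying all of $\{0,\dots,n\}^q$;
\State \Return $S_i=A_{\ell_i}$ for $i\in[q]$.
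\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Fix any catalog. For every network and every budget, Algorithm~\ref{alg:block} runs in time polynomial in $m+n$ and $\log(1/\delta)$. It returns a feasible solution, whose profit is at least $\alpha\cdot\OPT$ with probability at least $1-\delta$.
\end{theorem}

Theorems~\ref{thm:hard} and \ref{thm:exact} together show that $\alpha$ is the approximation threshold of every catalog, and that the threshold is attained.

\section{Evaluation of the Ratio}\label{sec:eval}

In this section, we show how to compute $\alpha$ and determine how large it can be.

\begin{theorem}\label{thm:range}
For every catalog, the following hold.
\begin{itemize}
\item[\emph{(a)}] $\alpha=\min_{j\in[q]}W(c([j]))/p([j])$.
\item[\emph{(b)}] $\alpha>1-1/e$ if and only if some product $i$ satisfies $r_1/e<r_i<r_1$.
\item[\emph{(c)}] $\alpha<e^{-1/e}$.
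\end{itemize}
Moreover, the supremum of $\alpha$ over all catalogs equals $e^{-1/e}=0.6922\ldots$
\end{theorem}

For example, take two products with profits $(1,1)$ and costs $(1,2)$. By (\ref{eq:water}), $W(b)=2-3(4e^b)^{-1/3}$ for $b\ge\ln2$. Therefore
\[
\alpha=\min\{W(1),\,W(3)/2\}=2-3(4e)^{-1/3}=0.6458\ldots
\]
The gain over $1-1/e$ is small when all the ratios $r_i$ are nearly equal. When the condition in (b) fails, as it does for $q=1$, Theorem~\ref{thm:hard} rules out any constant gain.

\section{Conclusion}\label{sec:concl}

The approximability of \PMA{} is governed by its catalog. We determined the optimal ratio for every catalog and showed that it ranges from $1-1/e$ up to, but not including, $e^{-1/e}$. One algorithm, with running time nearly linear in $m+n+q$, approaches this ratio when seeds are cheap relative to the budget, and it keeps the guarantee $1-1/e-\varepsilon$ on all instances.

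Our results are theoretical, and they use the assumption of \cite{Chen} that all products have the same propagation probabilities. It remains open how much of the gain persists when these probabilities differ slightly between products, and how large $\alpha$ can be for a given number of products.

\appendix
\section{Proofs of the Results}

We use the Chernoff bound in the following form. If $X$ is the average of $\theta$ independent, identically distributed $\{0,n\}$-valued variables with mean $\mu\le\mu'$, then for $0<\eta\le1$,
\begin{equation}\label{eq:chernoff}
\Pr\bigl[|X-\mu|>\eta\mu'\bigr]\le2\exp\bigl(-\eta^2\theta\mu'/(3n)\bigr).
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:hard}.}
We use \cite[Proposition 3.2]{Ezra}. For all constants $M>1$ and $0<\gamma<1/e$, given a family $\mathcal F$ of subsets of a finite set $U$ and an integer $K\le|\mathcal F|$, it is NP-hard to distinguish the following cases.
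\begin{itemize}
\item[(Y)] Some $K$ sets of $\mathcal F$ cover $U$.
\item[(N)] For each $\ell\le MK$, any $\ell$ sets of $\mathcal F$ cover at most $(1-e^{-\ell/K}+\gamma)|U|$ elements.
\end{itemize}
Let $I$ attain the minimum in Definition~\ref{def:alpha}. Take $M=1+c(I)/c_{\min}$ and a positive $\gamma<\min\{1/e,\ \varepsilon p(I)/(2p([q]))\}$. Create one node for each set of $\mathcal F$ and $N=\lceil MK/\gamma\rceil$ nodes for each element of $U$. Add an edge of probability $1$ from each set to every copy of each of its elements. Let $B=Kc(I)$.

In case (Y), we can seed a cover for each product in $I$. Hence $\OPT\ge p(I)N|U|$.

In case (N), take any feasible solution and put $x_i=|S_i|/K$. Then $\sum_ic_ix_i\le c(I)$, and so $x_i\le M$. Counting the seeds themselves separately gives
\[
\sigma(S_i)\le MK+N|U|(1-e^{-x_i}+\gamma)\le N|U|(1-e^{-x_i}+2\gamma).
\]
The profit is therefore at most
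\[
N|U|\bigl(W(c(I))+2\gamma p([q])\bigr)<(\alpha+\varepsilon)p(I)N|U|.
\]
The network has polynomial size, and profits in it can be computed exactly. Thus an $(\alpha+\varepsilon)$-approximation distinguishes (Y) from (N). \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:greedy}.}
By (\ref{eq:psi}), $\Psi(t+1)=\max_k\{(1-1/k)\Psi(t)+g(k)/k\}$. Induction gives $\Psi\le g(n)$. The choice $k=n$ then shows that the slopes in (\ref{eq:psi}) are nonnegative. They do not increase as $\Psi(t)$ grows, so $\Psi$ is concave.

We have $f(T_0)\ge0=\Psi(0)$. For $k\in[n]$, take $O$ with $|O|\le k$ and $f(O)\ge g(k)$. By monotonicity and submodularity, the marginal gains of the nodes of $O$ over $T_t$ sum to at least $g(k)-f(T_t)$. Hence
\[
f(T_{t+1})\ge(1-1/k)f(T_t)+g(k)/k.
\]
Maximizing over $k$ and using $f(T_t)\ge\Psi(t)$ completes the induction. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:layers}.}
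Write $\Gamma=\Gamma_K$.

(a) The function $\Lambda(\tau)=\sum_t\ln_+(a_t/\tau)$ is a continuous decreasing bijection from $(0,a_1]$ to $[0,\infty)$. Let $\tau=\tau(z)$ be its inverse. The point $x_t=\ln_+(a_t/\tau)$ maximizes $a_t(1-e^{-x})-\tau x$ over $x\ge0$. Summing over $t$ gives
\[
\Gamma(z)=\sum_t(a_t-\tau)_+,\qquad\Gamma(z')\le\Gamma(z)+\tau(z)(z'-z)\quad\text{for all }z'\ge0.
\]
Since $\tau(\cdot)$ is continuous, the inequality implies $\Gamma'(z)=\tau(z)>0$. The identity shows that $\Gamma(0)=0$ and that $\Gamma(z)\to\sum_ta_t=g(K)$.

Let $k\ge1$ be the number of indices $t$ with $a_t\ge\tau$. Either $k=K$ or $a_k>a_{k+1}$. A least concave majorant meets the function at its endpoints and corners, so $\bar g(k)=g(k)$. Thus $\Gamma(z)=g(k)-k\tau$.

Multiplying $\tau$ by $e^{-s/K}$ raises each of the $K$ terms of $\Lambda$ by at most $s/K$. Hence $\tau(z+s)\le\tau(z)e^{-s/K}$. Integrating over $s$ gives the stated upper bound.

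(b) We have $\Psi(0)=\Gamma(0)$. Suppose that $\Psi(t)\ge\Gamma(t)$ for an integer $t$, and take $k,\tau$ from (a) at $z=t$. For $0\le s\le1$,
\begin{align*}
\Psi(t+s)&\ge(1-s/k)\Psi(t)+(s/k)g(k)\\
&\ge(1-s/k)\Gamma(t)+(s/k)g(k)=\Gamma(t)+s\tau\ge\Gamma(t+s).
\end{align*}
This proves $\Psi\ge\Gamma$ by induction. Taking every $x_t=1$ gives $\Gamma(K)\ge(1-1/e)g(K)$. \qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:key}.}
Let $(k_i)$ be optimal in (\ref{eq:opt}). We may assume that $K=\max_ik_i\ge1$. By Lemma~\ref{lem:layers}(b), the choice $\ell_i=k_i$ has value at least $(1-1/e)\OPT$. It remains to find a choice of value at least $(1-c_{\max}/B)\alpha\,\OPT$.

For $t\in[K]$, the set $I_t=\{i:k_i\ge t\}$ is nonempty. Let $x^t$ be the maximizer in $W(c(I_t))$, and put $z_i=\sum_tx_i^t$. Then
\begin{equation}\label{eq:cost}
\sum_ic_iz_i\le\sum_tc(I_t)=\sum_ic_ik_i\le B.
\end{equation}
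Moreover,
\begin{equation}\label{eq:exchange}
\begin{aligned}
\sum_ip_i\sum_ta_t(1-e^{-x_i^t})&=\sum_ta_tW(c(I_t))\ge\alpha\sum_ta_tp(I_t)\\
&=\alpha\sum_ip_i\bar g(k_i)\ge\alpha\,\OPT.
\end{aligned}
\end{equation}
The inner sum on the left is at most $\Gamma_K(z_i)\le\Psi(z_i)$. Hence $\sum_ip_i\Psi(z_i)\ge\alpha\,\OPT$.

To round, create knapsack items $(i,j)$ for $1\le j\le\lceil B/c_i\rceil$, with cost $c_i$ and value $p_i(\Psi(j)-\Psi(j-1))$. Since $\Psi$ is linear between integers, $(z_i)$ gives a fractional packing of value at least $\alpha\,\OPT$. Sort the items by nonincreasing value per cost, with ties going to smaller $j$, and take the longest prefix that fits in $B$. This prefix contains all items or costs more than $B-c_{\max}$. Its value is therefore at least $1-c_{\max}/B$ times the fractional optimum. By concavity of $\Psi$, it has the form $\{(i,j):j\le\ell_i\}$, so its value is $\sum_ip_i\Psi(\ell_i)$. \qed

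\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:cost}.}
Put $M=m+n$ and $d=\lfloor\eta k\rfloor$, so that $\eta k<d+1\le k$. Fix the root and the live edges. Let $v_1,v_2,\dots$ be the order of the complete search, let $b_j=\sum_{h\le j}w(v_h)$, and let $w(R)=\sum_{v\in R}w(v)$. Node $v_j$ is scanned exactly when $Z$ avoids $v_1,\dots,v_j$, and scanning it takes $O(w(v_j))$ time. The expected total weight scanned is
\[
\sum_jw(v_j)\Bigl(1-\frac{b_j}M\Bigr)^d\le\int_0^{w(R)}\Bigl(1-\frac xM\Bigr)^d\,\mathrm dx=\frac M{d+1}\Bigl[1-\Bigl(1-\frac{w(R)}M\Bigr)^{d+1}\Bigr].
\]
The bracket is the probability that a set $Z'$ of $d+1$ independent draws from $\pi$ meets $R$. Its mean over $R$ is $\mathbb E[\sigma(Z')]/n\le g(k)/n$. The expected time is thus $O(1+Mg(k)/(\eta kn))$. The second term dominates, because $M\ge n$ and $g(k)\ge k$. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:menu}.}
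Call a round \emph{calibrated} if $g(k)/8\le u\le g(k)$ at its start. The first round is calibrated, since $k\le g(k)\le n<2k$. For each $j\in[n]$, fix a set $O_j$ of $j$ nodes with $\sigma(O_j)=g(j)$.

Consider a calibrated round. Condition on the earlier rounds and on $Z$, and let $f(S)=\sigma(S\cup Z)$. The sets of at most $2k$ nodes, together with $O_1,\dots,O_n$, number at most $(n+1)^{3k}$. By (\ref{eq:chernoff}) and a union bound, with probability at least $1-\delta/n^2$ all of them satisfy
\begin{equation}\label{eq:acc}
|\hat f(S)-f(S)|\le\eta\max\{f(S),g(k)\}.
\end{equation}

Suppose that this happens. Then $\hat f(O_j)\ge(1-\eta)g(j)-\eta g(k)$ for all $j$. Lemma~\ref{lem:greedy} therefore applies to $(\hat f+\eta g(k))/(1-\eta)$, which has the same greedy picks as $\hat f$. Let $\ell$ be a size of this round, and put $T=T_{\ell-d}$. Since $\ell-d\ge(1-\eta)\ell$, concavity gives $\Psi(\ell-d)\ge(1-\eta)\Psi(\ell)$. Lemma~\ref{lem:layers}(b) gives $g(k)\le g(\ell)\le2\Psi(\ell)$. Hence
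\[
\hat f(T)\ge(1-\eta)\Psi(\ell-d)-\eta g(k)\ge(1-4\eta)\Psi(\ell),
\]
and so $y_\ell\ge(1-9\eta)\Psi(\ell)$.

The same inequalities give $g(k)\le4\hat f(T)$. By (\ref{eq:acc}), $\hat f(T)\le(1+\eta)f(T)+4\eta\hat f(T)$. Thus
\[
\sigma(A_\ell)=f(T)\ge\frac{1-4\eta}{1+\eta}\hat f(T)\ge(1-5\eta)\hat f(T).
\]
Also $\sigma(A_\ell)\ge1$, since $A_\ell$ is nonempty. This proves (\ref{eq:menu}) for the sizes of the round.

In particular, $g(k)/4\le y_k\le g(k)$. For $k\ge2$, monotonicity and submodularity give $g(k/2)\le g(k)\le2g(k/2)$. Hence $g(k/2)/8\le y_k/2\le g(k/2)$, and the next round is calibrated. There are at most $n$ rounds. With probability at least $1-\delta/n$, all of them are therefore calibrated and satisfy (\ref{eq:menu}). The final assignments to $A_0$ and $A_n$ also satisfy (\ref{eq:menu}).

We now bound the time. Drawing $Z$ takes $O(m+n)$ time. For the greedy algorithm, keep the nodes in buckets according to the number of uncovered samples that contain them. Each sample is removed at most once and the counts only decrease. The greedy algorithm thus takes time linear in $n+\theta$ plus the total size of the samples without a hit, and this size is bounded by the search time.

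Given the earlier rounds, $\theta$ is fixed and $Z$ is fresh. By Lemma~\ref{lem:cost}, the conditional expected time of a round is
\[
O\Bigl(m+n+\frac{m+n}{\eta^3}\Bigl(\log n+\frac{\log(1/\delta)}k\Bigr)\frac{g(k)}u\Bigr).
\]
We always have $u\ge1/2$, so $\mathbb E[g(k)/u]\le8+2n\cdot\delta/n\le10$. Summing over the powers of two $k\le n$ proves the bound. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:alloc}.}
Delete the products with $c_i>B$. If none remains, return the zero allocation. Otherwise, let $\bar p$ be the largest remaining profit. The optimum of (\ref{eq:mck}) is at least $\bar p$. Deleting also the products with $p_i<\eta\bar p/(qn)$ loses at most $\eta\bar p$. Every nonzero partial allocation now has value in $[\eta\bar p/(qn),\,qn\bar p]$.

Place the products at the leaves of a binary tree of height at most $h=\lceil\log_2q\rceil$, and let $\gamma=1+\eta/(h+1)$. To \emph{prune} a list of (cost, value) pairs, keep $(0,0)$ and one cheapest pair with value in each interval $[\gamma^j,\gamma^{j+1})$. Prune the list $(\ell,y_\ell)_{0\le\ell\le n}$ once, and scale the result by $(c_i,p_i)$ to obtain the list of leaf $i$. At an internal vertex, form all sums of one pair from each child and prune them, keeping pointers to the summands.

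Each pruned list has $H=O(\eta^{-1}\log^2(qn/\eta))$ entries, so the total time is $O(n+qH^2)$. Each level of pruning loses a factor of at most $\gamma$ in value and does not increase cost. The best pair of cost at most $B$ at the root therefore has ratio at least
\[
(1-\eta)\gamma^{-(h+1)}\ge(1-\eta)e^{-\eta}\ge1-2\eta.
\]
The pointers recover its allocation. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:fast}.}
The solution is feasible because $|A_\ell|\le\ell$. The time bound follows from Lemmas~\ref{lem:menu} and \ref{lem:alloc}.

Suppose that (\ref{eq:menu}) holds, and take $(\ell_i)$ from Proposition~\ref{prop:key}. Since $y_n=n$ bounds $\Psi$ everywhere, the sizes $\min\{\ell_i,n\}$ are feasible for (\ref{eq:mck}) with value at least $(1-9\eta)\sum_ip_i\Psi(\ell_i)$. The true profit of the returned solution is at least its value in (\ref{eq:mck}). It is thus at least $(1-2\eta)(1-9\eta)\sum_ip_i\Psi(\ell_i)$. Finally, $(1-2\eta)(1-9\eta)\ge1-\varepsilon$. \qed

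\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:exact}.}
Feasibility is immediate. The time is polynomial because $q,L,K_0$ and $\kappa$ are constants.

We first show that the algorithm has ratio at least $\alpha+\kappa/n$ for the objective $\sum_ip_i\hat f(S_i)$. Until the last paragraph of the proof, $g$, $\Psi$, $\Gamma_K$ and $\OPT$ are defined from $\hat f$ in place of $\sigma$. Let $(k_i)$ be optimal in (\ref{eq:opt}), and let $K=\max_ik_i$. If $K\le K_0$, the algorithm finds an optimum, and $1\ge\alpha+\kappa/n$. So assume that $K>K_0$, and write $\Gamma=\Gamma_K$. Note that $L<K\le n$.

\emph{Progress of the steps.} Define the \emph{progress} of a set $T$ to be the number $z$ with $\Gamma(z)=\hat f(T)$, or $\infty$ if $\hat f(T)\ge g(K)$. Suppose that $T$ has finite progress $z$. Take $k,\tau$ from Lemma~\ref{lem:layers}(a), and a set $O$ of $k$ nodes with $\hat f(O)=g(k)$. Adding the nodes of $O$ to $T$ one at a time gives $k$ gains that sum to at least $g(k)-\Gamma(z)=k\tau$. By submodularity, for each $j\le k$, the $j$ nodes with the largest gains together add at least $j\tau$ to $\hat f(T)$.

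Taking $j=1$ shows that a greedy step reaches value at least $\Gamma(z)+\tau\ge\Gamma(z+1)$. It thus raises the progress by at least $1$.

The first block step reaches value $g(L)\ge\Psi(L)\ge\Gamma(L)$, so it gives progress at least $L$. At any later block step we have $g(k)>\hat f(T)\ge g(L)$, which forces $k>L$. This step therefore reaches value at least $\Gamma(z)+L\tau$. By Lemma~\ref{lem:layers}(a), it raises the progress by at least
\[
-K\ln(1-L/K)\ge L+L^2/(2K).
\]
For $L\le\ell\le n$, the set $A_\ell$ consequently has progress at least
\begin{equation}\label{eq:progress}
\ell+\bigl(\lfloor\ell/L\rfloor-1\bigr)\frac{L^2}{2K}\ge\ell+\frac{(\ell-2L)L}{2K}.
\end{equation}

\emph{A good allocation.} Define $x^t$ and $z_i$ as in the proof of Proposition~\ref{prop:key}. By (\ref{eq:water}), $x_1^t=\max_ix_i^t$ and $c_{\min}\le\sum_ic_ix_i^t\le c([q])$. Hence $1/D\le x_1^t\le D$, and $z_1\ge K/D$. Put
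\[
\ell_1=\lfloor z_1\rfloor-D,\qquad\ell_i=\lceil z_i\rceil\quad(i\ge2).
\]
These sizes fit in the budget, by (\ref{eq:cost}) and $c_1D\ge c([q])$. Since $K>K_0$,
\[
\ell_1-2L\ge K/D-D-1-2L\ge K/(2D).
\]
At $\ell=\ell_1$, the right side of (\ref{eq:progress}) is thus at least $\ell_1+L/(4D)=\ell_1+D+2\ge z_1+1$.

If some $\ell_i$ exceeds $n$, replace it by $n$. This is harmless, because $\hat f(A_n)=g(n)$ bounds $\Gamma$ everywhere. We obtain $\hat f(A_{\ell_1})\ge\Gamma(z_1+1)$. For $i\ge2$, Lemmas~\ref{lem:greedy} and \ref{lem:layers}(b) give $\hat f(A_{\ell_i})\ge\Gamma(z_i)$. Adding $1/K$ to each $x_1^t$ and using $1-e^{-1/K}\ge1/(2K)\ge1/(2n)$, we get
\[
\Gamma(z_1+1)\ge\sum_ta_t(1-e^{-x_1^t})+\frac{e^{-D}g(K)}{2n}.
\]
Since $\OPT\le p([q])g(K)$, inequality (\ref{eq:exchange}) now yields
\[
\sum_ip_i\hat f(A_{\ell_i})\ge\alpha\,\OPT+\frac{p_1e^{-D}g(K)}{2n}\ge(\alpha+\kappa/n)\OPT.
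\]
The algorithm tries this allocation, which proves the claim.

\emph{Sampling error.} Every nonempty $S$ has $\sigma(S)\ge1$. By (\ref{eq:chernoff}) and a union bound, with probability at least $1-\delta$ we have $|\hat f(S)-\sigma(S)|\le\xi\sigma(S)$ for all $S\subseteq V$. The ratio for the true profit is then at least
\[
(\alpha+\kappa/n)\frac{1-\xi}{1+\xi}\ge\alpha+\kappa/n-2\xi=\alpha,
\]
as required. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:range}.}
(a) Let $\alpha'\ge\alpha$ be the stated minimum. Let $P$ be the piecewise linear function through $(0,0)$ and the points $(c([j]),p([j]))$. It is the value of the fractional knapsack problem on the products, so $p(I)\le P(c(I))$ for every $I$. We have $W\ge\alpha'P$ at the listed points, and hence on $[0,c([q])]$ by concavity of $W$. Thus $W(c(I))\ge\alpha'p(I)$ for every $I$.

(b) The indicator vector of $I$ is feasible in $W(c(I))$ and has value $(1-1/e)p(I)$. So $\alpha=1-1/e$ exactly when this vector is the maximizer for some nonempty $I$. By (\ref{eq:water}), this means that, for some $\lambda>0$, we have $r_i=e\lambda$ on $I$ and $r_i\le\lambda$ outside $I$. Such $I$ and $\lambda$ exist exactly when no $r_i$ lies in $(r_1/e,r_1)$.

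(c) Let $\varphi(y)=y-1-\ln y$ for $y\ge1$, and $\varphi(y)=0$ for $0<y\le1$. The maximum of $p_i(1-e^{-x})-\lambda c_ix$ over $x\ge0$ is $\lambda c_i\varphi(r_i/\lambda)$. Hence, for $b>0$,
\[
W(b)=\min_{\lambda>0}\ \lambda\Bigl(b+\sum_ic_i\varphi(r_i/\lambda)\Bigr),
\]
where the minimum is attained at the $\lambda$ of (\ref{eq:water}). For $0<a<1$, it follows that $\alpha\ge a$ if and only if $\sum_ic_i\varphi(r_i/\lambda)\ge\sum_{i\in I}c_i(ar_i/\lambda-1)$ for all $I$ and $\lambda$. Maximizing over $I$, we see that $\alpha\ge a$ is equivalent to
\begin{equation}\label{eq:dual}
\sum_ic_i\varphi(r_i/\lambda)\ge\sum_ic_i(ar_i/\lambda-1)_+\qquad\text{for all }\lambda>0.
\end{equation}
Put $\psi(x)=\varphi(e^x)-(ae^x-1)_+$, which vanishes for $x\le0$. Direct integration gives
\begin{equation}\label{eq:laplace}
\int_0^\infty\psi(x)e^{-\beta x}\,\mathrm dx=\frac{1/\beta-a^\beta}{\beta(\beta-1)}\qquad(\beta>1).
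\end{equation}

Take $a=\alpha$. By (\ref{eq:dual}), the sum $\sum_ic_i\psi(\ln(r_i/\lambda))$ is nonnegative for all $\lambda>0$. It is positive for $\alpha r_1<\lambda<r_1$. Integrate it against $\lambda^{e-1}\,\mathrm d\lambda$, substituting $\lambda=r_ie^{-x}$ in the $i$th term. By (\ref{eq:laplace}) with $\beta=e$,
\[
\frac{1/e-\alpha^e}{e(e-1)}\sum_ic_ir_i^e>0.
\]
Therefore $\alpha<e^{-1/e}$.

\emph{The supremum.} Fix any $0<a<e^{-1/e}$ and define $\psi$ as above. For $x>0$,
\[
\psi(x)=\min\{e^x-1-x,\ (1-a)e^x-x\}.
\]
We have $1-a>0.307$, whereas $xe^{-x}<0.304$ outside $(1/2,2)$. So $\psi>0$ on $(0,1/2]\cup[2,\infty)$, and $\psi\ge-2$ everywhere. The integral in (\ref{eq:laplace}) is positive for $\beta>1$, because $\beta^{-1/\beta}\ge e^{-1/e}>a$. For $\beta\le1$, the integral equals $+\infty$.

We claim that there is $X\ge4$ such that, for all sufficiently small $h>0$,
\begin{equation}\label{eq:riemann}
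h\sum_{1\le d\le X/h}\psi(dh)e^{-\beta dh}>0\qquad\text{for all }\beta\in\mathbb R.
\end{equation}
Let $\mu>0$ be the minimum of $\psi$ on $[1/8,1/4]\cup[3,4]$. For $h\le1/16$ and $X\ge4$, the left side of (\ref{eq:riemann}) is at least
\[
\frac\mu{16}e^{-\beta/4}-4e^{-\beta/2}\quad\text{if }\beta\ge0,\qquad\frac\mu{16}e^{3|\beta|}-4e^{2|\beta|}\quad\text{if }\beta\le0.
\]
It is therefore positive for $|\beta|\ge\beta_0$, where $\beta_0$ depends on neither $h$ nor $X$. The open sets $\{\beta:\int_0^X\psi(x)e^{-\beta x}\,\mathrm dx>0\}$ grow with $X\ge4$ and cover $\mathbb R$. By compactness, one of them contains $[-\beta_0,\beta_0]$. For this $X$, the Riemann sums in (\ref{eq:riemann}) converge to the integral uniformly on $[-\beta_0,\beta_0]$ as $h\to0$. The claim follows.

Choose such an $h\le1/16$ with $e^h$ rational. By (\ref{eq:riemann}) and $\psi(h)>0$, the polynomial
\[
Q(y)=\sum_{1\le d\le X/h}\psi(dh)\,y^{d-1}
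\]
is positive on $[0,\infty)$. The one-variable case of P\'olya's theorem \cite[Theorem 56]{HLP} states that, for every real polynomial $Q$ positive on $[0,\infty)$, all coefficients of $(1+y)^NQ(y)$ are nonnegative when $N$ is large. Fix such an $N$, and take the catalog
\[
c_i=\binom Ni,\qquad p_i=\binom Nie^{ih}\qquad(i=0,\dots,N),
\]
indexed here by increasing $r_i=e^{ih}$. Since $\psi$ is positive beyond $X$, every integer $j$ satisfies
\[
\sum_ic_i\psi((i-j)h)\ge\sum_{1\le d\le X/h}\binom N{j+d}\psi(dh)\ge0.
\]
The last inequality holds because the middle expression is the coefficient of $y^{N-j-1}$ in $(1+y)^NQ(y)$. Thus the inequality in (\ref{eq:dual}) holds at every $\lambda=e^{jh}$. For $e^{(j-1)h}\le\lambda\le e^{jh}$, monotonicity of $\varphi$ gives
\begin{align*}
\sum_ic_i\varphi(r_i/\lambda)&\ge\sum_ic_i\varphi(r_ie^{-jh})\\
&\ge\sum_ic_i(ar_ie^{-jh}-1)_+\ge\sum_ic_i(ae^{-h}r_i/\lambda-1)_+.
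\end{align*}
By the equivalence (\ref{eq:dual}), this catalog has $\alpha\ge ae^{-h}$. We may take $a$ arbitrarily close to $e^{-1/e}$ and then $h$ arbitrarily small. Hence the supremum is $e^{-1/e}$. \qed

\end{document}
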